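# How Sparse Can an Adjustable Graph Be? Exact Degree Thresholds for Re-Weighting $r$-Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Take an unweighted $r$-graph with bounded mean degree on a sample from a non-constant, positive Lipschitz density $p$ on a smooth connected domain in dimension $d\ge2$. We ask when non-negative weights, computed without coordinates, can make its volumes and polyhedral cuts converge to those of $p^\alpha$. For $\alpha=2,3,\dots$ this is possible at every degree. For all other $\alpha$, including uniformization, we find two exact thresholds for the expected degree $\Delta$ in the sparsest region. Rules that treat components separately and see the distances within them succeed if and only if $\Delta$ reaches an explicit constant, which is $6\pi/(2\pi+3\sqrt3)\approx1.642$ in the plane and $16/11$ in space. We characterize all continuous positive functions of $p$ that these rules attain. If weights are polynomially bounded in the component size, the threshold moves up to the percolation threshold. Below $\Delta=1/5$, no algorithm that sees only the graph and the distances within components can uniformize the volumes.

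## 1. Introduction

Suppose that a neighborhood graph was built on a sample from $p$, and that we would prefer one that describes another density $\overline p$. Kurras et al. (2014) formalize this as the *geometric graph adjustment problem* and solve it by $\mathbf f$-adjusting. For targets such as $\overline p\propto p^\alpha$, their method uses the degrees as density estimates. Their guarantee for the $r$-graph assumes $nr^{d+1}/\log n\to\infty$, so degrees must grow faster than $n^{1/(d+1)}$. How far can this be lowered if we are free to replace $\mathbf f$-adjusting by a better rule?

We show that a constant degree suffices, and we determine the constant for natural classes of rules. Two mechanisms are involved. The *chain threshold* reflects that no connected configuration keeps more space empty than a straight chain of maximal edges. The *percolation threshold* reflects that moderate weights on small components can respond to the density only analytically.

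Let $\Delta$ be the expected degree where $p$ is smallest, and let $\alpha\notin\{2,3,\dots\}$. In the setting of Section 3, where $nr^d$ is constant and weights are non-negative, we prove:

(a) A rule that weights each component from its internal distances can attain $p^\alpha$ exactly when $\Delta\ge\omega/\kappa$. Here $\omega$ is the volume of a unit ball, and $\kappa$ is the volume of its part outside a second unit ball centered on its boundary.

(b) If $\Delta$ exceeds the percolation threshold, bounded weights computed from the adjacency matrix attain $p^\alpha$. Below it, no weights that are polynomially bounded in the component size do so, whether they are computed as in (a) or from the whole adjacency matrix.

(c) If $\Delta<1/5$ and also $\alpha\neq1$, no algorithm that sees only the graph and the distances within components attains $p^\alpha$, however large its weights.

## 2. Examples

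Two special cases show what the thresholds mean.

### 2.1. Uniformizing a planar sample

Let $d=2$, and suppose we want to remove the sampling density, so $\alpha=0$. Simulations place the percolation threshold at mean degree about $4.51$ (Torquato & Jiao, 2012).

Above this value, averaging along short random walks gives bounded weights that do the job. Between $1.642$ and this value the task remains solvable, by placing very large weights on rare, almost straight components. Below $1.642$ every componentwise rule fails. This holds even if the rule is told $p$, because it still does not know where a given component lies.

### 2.2. Changing the exponent

The cuts of the unmodified graph represent $p^2$. To obtain $p^3$, give edge $ij$ the weight $d_i+d_j-2$ and vertex $i$ the volume $d_i(d_i-1)$, where $d_i$ is its degree. This works at every mean degree, however small. In contrast, $p^{5/2}$ is subject to both thresholds, although it lies between two easy targets. So is $p$ itself.

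## 3. Adjustment Rules

This section fixes the model and the classes of algorithms.

### 3.1. Graph notation

Let $\mathcal X\subset\mathbb R^d$, $d\ge2$, be the closure of a bounded connected open set with smooth boundary. Let $p$ be a non-constant, positive Lipschitz density on $\mathcal X$. Draw $x_1,\dots,x_n$ independently from $p$. The graph $G$ joins $i$ and $j$ if $\|x_i-x_j\|\le r$, where $nr^d=\lambda>0$ is fixed.

We call $\lambda p(x)$ the **intensity** at $x$ and denote its range by $I=[z_-,z_+]$. The expected degree at an interior point $x$ tends to $\omega\lambda p(x)$, and we set $\Delta:=\omega z_-$.

Let $\kappa(s)$ be the volume of $B(h,1)\setminus B(0,1)$ for $\|h\|=s$, and let $\kappa:=\kappa(1)$. Let $z_c$ be the critical intensity for percolation in the $1$-graph on a homogeneous Poisson process.

### 3.2. Problem statement

A **target** is a continuous function $\Psi:I\to(0,\infty)$. It describes the density $\overline p=\Psi(\lambda p)$, whose normalization does not matter. An adjustment consists of new degrees $f_i\ge0$ and new weights $\overline w_{ij}=\overline w_{ji}\ge0$ on the edges of $G$. As in Kurras et al. (2014), selfloops of either sign absorb the difference between $f_i$ and $\sum_j\overline w_{ij}$. The adjustment **attains** $\Psi$ if
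$$\operatorname{vol}(A):=r^d\sum_{x_i\in A}f_i\to\int_A\overline p,\qquad \operatorname{cut}(S):=r^{d-1}\!\!\sum_{x_i\in S,\,x_j\notin S}\!\!\overline w_{ij}\to\int_{\partial S\cap\mathcal X}\overline p$$
in probability, for every Borel set $A\subseteq\mathcal X$ and every convex polyhedron $S$ whose facets are nowhere tangent to $\partial\mathcal X$. The prefactors are a convention, since weights may depend on $n$. All our constructions converge almost surely.

The original problem tests cuts by half-spaces only. Our lower bounds for $p^\alpha$ with $\alpha\ne1$ use volumes alone, so they apply to that formulation too. The lower bounds for $\alpha=1$ and the necessity in Theorem 4.2 use cuts by cubes.

### 3.3. Classes of rules

A **rule** is a measurable, possibly randomized algorithm that outputs an adjustment. It receives $G$ and all distances $\|x_i-x_j\|$ between vertices of the same component. It may depend on $n,\lambda,p$ and $\Psi$. We distinguish three properties:

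(i) A **graph rule** uses only $G$.

(ii) A **component rule** determines the weights in each component from the distances within that component, deterministically and regardless of vertex labels.

(iii) A rule is **tame** if all $f_i$ and $\overline w_{ij}$ in a component with $k$ vertices are at most $Mk^M$, with $M$ independent of $n$.

For example, $\mathbf f$-adjusting to a power of the degrees has all three properties, under any fixed convention for isolated vertices.

## 4. The Chain Threshold

We first describe everything that component rules can attain. The supplement contains the proofs for this section and the next.

### 4.1. Every component is a mixture of chains

Measure lengths in units of $r$. Say that a configuration *covers* volume $v$ if the union of the unit balls around its points has volume $v$. At intensity $z$, a connected $k$-point configuration covering volume $v$ occurs as a component at a rate proportional to $z^ke^{-vz}$. A component rule can only form non-negative combinations of such rates. Define
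$$v_k:=\omega+(k-1)\kappa,\qquad\beta_k(z):=z^ke^{-v_kz}.$$

**Lemma 4.1 (Chain Expansion).**

*(i) A connected $k$-point configuration covers at most $v_k$. A straight chain with spacing $s\le1$ covers $\omega+(k-1)\kappa(s)$.*

*(ii) Let $c_0(b):=1$ and $c_j(b):=b(b+j\kappa)^{j-1}/j!$ for $j\ge1$. For $0\le v\le v_k$ and $z>0$,*
$$z^ke^{-vz}\ \ge\ \sum_{j\ge0}c_j(v_k-v)\,\beta_{k+j}(z),$$
*with equality if $z\le1/\kappa$.*

*(iii) $1/\kappa<z_c$.*

Below $1/\kappa$, every component therefore behaves like a mixture of straight chains with unit spacing. Above $1/\kappa$ there is more freedom. The rate of a long chain with spacing $s$ is sharply peaked near $z=1/\kappa(s)$, so such a chain reveals the intensity around it.

### 4.2. The attainable targets

These two observations lead to an exact criterion.

**Theorem 4.2 (Attainable Targets).** *A component rule attaining $\Psi$ exists if and only if there are $a_2,a_3,\ldots\ge0$ such that*
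$$\sum_{k\ge2}a_k\beta_k(z)\le\Psi(z)\quad\text{for all }z\in I,\quad\text{with equality whenever }z<1/\kappa.$$

The equality says that the target is rigid in the sparse region. The inequality arises because the components that serve this region also occur elsewhere, and their weight cannot be cancelled.

**Corollary 4.3 (Powers of the Density).** *For $\alpha\in\{2,3,\dots\}$, a tame graph rule that is also a component rule attains $z^\alpha$ for every $\lambda$. For any other real $\alpha$, a component rule attains $z^\alpha$ if and only if $\Delta\ge\omega/\kappa$.*

In the plane $\kappa=\pi/3+\sqrt3/2$, and in space $\kappa=11\pi/12$. This gives the constants in the abstract.

### 4.3. Rules that compare components

A general rule may inspect all other components before it weights a given one. At small degrees this does not help.

**Theorem 4.4 (Unrestricted Rules).** *Let $\Delta<1/5$ and $\alpha\notin\{1,2,\dots\}$. Then no rule attains $z^\alpha$, even if only the volumes are required to converge.*

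## 5. The Percolation Threshold

Long chains are exponentially rare, so they need exponentially large weights. We now ask what moderate weights can achieve.

### 5.1. Tame rules

In the subcritical phase, component sizes have exponential tails. The mean of a tame weight is then analytic in the intensity all the way down to zero, which excludes most powers. In the supercritical phase, a random walk sees enough of the graph to identify the local intensity.

**Theorem 5.1 (Tame Threshold).**

*(i) If $z_->z_c$, every target is attained by a graph rule that is also a component rule and has weights bounded uniformly in $n$.*

*(ii) If $z_-<z_c$ and $\alpha\notin\{2,3,\dots\}$, then neither a tame graph rule nor a tame component rule attains $z^\alpha$.*

The graph rules in (ii) may use the entire adjacency matrix and unlimited computation.

### 5.2. Consequences

Let $\alpha\notin\{2,3,\dots\}$.

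(1) For tame component rules, knowing the distances does not move the threshold. Allowing large weights as well moves it strictly, by Lemma 4.1(iii).

(2) Consider component rules that use only the graph but may have arbitrary weights. They cannot attain $z^\alpha$ for $\Delta<\omega/\kappa$, and they can for $\Delta>\omega z_c$. Both constants exceed $1$, and $\omega z_c\to1$ as $d\to\infty$ (Penrose, 1996). So the transition takes place at mean degree $1+o(1)$ in high dimension.

## 6. Further Related Work

García Trillos et al. (2017) show that the unmodified cut of a fixed set converges whenever $r\to0$ and $n^2r^{d+1}\to\infty$. This covers the cuts for $\alpha=2$. Davis & Sethuraman (2018) use volumes $d_i^q$ in modularity clustering. For $q\ne0,1$ they assume essentially the same polynomial degree growth as Kurras et al. (2014). Density normalization of Laplacians is studied by Coifman & Lafon (2006), Hein et al. (2007) and Paolino et al. (2023), with guarantees for growing neighborhoods. We know of no earlier lower bound over classes of re-weighting rules.

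The analyticity argument behind Theorem 5.1(ii) goes back to Kesten (1981). Last & Ziesche (2017) prove analyticity for fixed cluster functionals in the continuum, and Chebunin & Last (2024) write such functionals as Laplace transforms. Here the functional changes with $n$, and in Theorem 4.2 it obeys no growth bound. Similar restrictions are known for fast Bernoulli factories (Nacu & Peres, 2005) and non-negative unbiased estimators (Jacob & Thiery, 2015).

Several tools are classical. Lemma 4.1(ii) expresses the normalization of the generalized Poisson law (Consul & Jain, 1973), and part (iii) uses the branching comparison of Hall (1985). We also use Gamma operators (Lupaş & Müller, 1967) and the environment seen from a random walker (De Masi et al., 1989).

## 7. Discussion

Adjusting an $r$-graph to a function of its own density needs only constant degree. The constant depends on the weights we allow. For component rules it is set by the geometry of two overlapping balls, and for tame graph or component rules by percolation.

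Three cases remain open:

- whether rules that compare components can beat $\omega/\kappa$, which Theorem 4.4 excludes only for $\Delta<1/5$ and $\alpha\neq1$;
- the exact threshold, in fixed dimension, for graph rules with arbitrary weights;
- tame rules at $z_-=z_c$.

Like the original problem, our results concern the cuts of fixed sets. They do not assert that optimal cuts or eigenvectors converge. The chain rule serves to show that the lower bound is exact, and is not meant for practical sample sizes.

---

# Supplement: Proofs

Constants $C,c>0$ may change from line to line, and $\tilde O$ hides powers of $\log n$. Cubes are closed. Let $\eta_z$ be a Poisson process of intensity $z$. In the $1$-graph on $\eta_z\cup\{0\}$, let $\mathcal C_0$ be the component of $0$, and let $\theta(z):=\mathbb P_z(|\mathcal C_0|=\infty)$. Besides standard tools, we use three published facts.

**(F1)** For $z<z_c$ there are $C,c$ with $\mathbb P_z(|\mathcal C_0|\ge k)\le Ce^{-ck}$ (Ziesche, 2016, Theorem 3.1).

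**(F2)** For $z>z_c$ the infinite component is almost surely unique, and $\theta$ is continuous on $(z_c,\infty)$ (Meester & Roy, 1996, Chapter 3).

**(F3)** Let $Z$ be a function of independent variables, and let $Z^{(i)}$ be its value after resampling the $i$th one. For $q\ge2$, $\|Z-\mathbb EZ\|_q\le C_q\|(\sum_i(Z-Z^{(i)})^2)^{1/2}\|_q$ (Boucheron et al., 2005).

Let $Y_k$ be the set of $y=(y_1,\dots,y_k)$ with $y_1=0$ whose $1$-graph is connected. It carries Lebesgue measure, or unit mass if $k=1$. Let $v(y)$ be the volume that $y$ covers. The Mecke formula gives
$$z\,\mathbb P_z(|\mathcal C_0|=k)=\frac1{(k-1)!}\int_{Y_k}z^ke^{-v(y)z}\,dy.\tag{1}$$

## A. Proof of Lemma 4.1

(i) Order the points so that each one after the first is adjacent to an earlier one. Since $\kappa(s)$ is increasing, each new ball adds at most $\kappa$. In a straight chain, a point lying in the newest ball and in an earlier ball also lies in all balls between them, by convexity of distance. So each new ball adds exactly $\kappa(s)$.

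(ii) Put $u(z):=ze^{-\kappa z}$ and $b:=v_k-v$. Then
$$\beta_k(z)=e^{-(\omega-\kappa)z}u(z)^k,\qquad z^ke^{-vz}=\beta_k(z)e^{bz}.\tag{2}$$
Consider a branching process with a Poisson$(bz)$ number of founders and Poisson$(\kappa z)$ offspring. By the Otter–Dwass formula, its total size equals $j$ with probability $e^{-bz}c_j(b)u(z)^j$. These probabilities sum to the extinction probability, which is at most $1$ and equals $1$ for $\kappa z\le1$. Multiply by $\beta_k(z)e^{bz}$.

(iii) Explore $\mathcal C_0$ breadth first. It is dominated by the branching process in which a vertex $y$ with parent $x$ has Poisson children of intensity $z$ in $B(y,1)\setminus B(x,1)$. The mean number of grandchildren of $y$ is
$$z^2\int_{B(y,1)\setminus B(x,1)}\kappa(\|y'-y\|)\,dy'.$$
This is continuous in $y-x$ and strictly less than $z^2\kappa^2$ on the closed unit ball. Hence the process dies out for some $z>1/\kappa$. ∎

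## B. Constructions

### B.1. Local rules

A rule has **range** $R\geq1$ if, after rescaling by $1/r$, the value $f_i$ and the weights of the edges at $i$ are determined by the points within distance $R$ of $x_i$, invariantly under rigid motions. Such a rule can be applied to $\eta_z$. Its **profiles** are
$$\Phi^{\rm vol}(z):=z\,\mathbb Ef_0(\eta_z\cup\{0\}),\qquad\Phi^{\rm cut}(z):=z^2\int_{\|h\|\le1}(h\cdot e_1)_+\,\mathbb E\overline w_{0h}(\eta_z\cup\{0,h\})\,dh.$$

**Lemma B.1 (Local Rules).** *Suppose that range and weights are $O(\log n)$, and that the profiles converge boundedly and pointwise on $I$ to $\Phi^{\rm vol}_\infty$ and $\Phi^{\rm cut}_\infty$. Then, almost surely and in $L^1$,*
$$\operatorname{vol}(A)\to\int_A\Phi_\infty^{\rm vol}(\lambda p),\qquad\operatorname{cut}(S)\to\int_{\partial S\cap\mathcal X}\Phi_\infty^{\rm cut}(\lambda p).$$

*Proof.* Let $x$ be at distance more than $(R+2)r$ from $\partial\mathcal X$, and let $\|x'-x\|\le r$. Condition on one or two sample points. The others, restricted to $B(x,Rr)$, are within total variation distance $\tilde O(r)$ of a Poisson process of constant intensity $np(x')$. Indeed, Poisson approximation costs $\tilde O(1/n)$, and freezing the density costs $O(n(Rr)^{d+1})$. The boundary layer has volume $\tilde O(r)$, so
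$$\mathbb E\operatorname{vol}(A)=\int_A\Phi^{\rm vol}(\lambda p)+\tilde O(r).$$

The mean of $\operatorname{cut}(S)$ is
$$\frac{\lambda^2(1-1/n)}r\int_S\int_{\|h\|\le1}\mathbf 1\{x+rh\notin S\}\,p(x)p(x+rh)\,\mathbb E[\overline w_{12}\mid x_1=x,\,x_2=x+rh]\,dh\,dx.$$
Only points $x$ within $r$ of $\partial S$ contribute. Those within $O(r)$ of two facets, or within $(R+2)r$ of $\partial\mathcal X$, have volume $\tilde O(r^2)$ by transversality. Write each remaining point as $x=x'-rs\nu$, with $x'$ on a facet with outer normal $\nu$. The edge leaves $S$ exactly when $0\le s<h\cdot\nu$. Integrating over $s$ and using rotation invariance gives
$$\mathbb E\operatorname{cut}(S)=\int_{\partial S\cap\mathcal X}\Phi^{\rm cut}(\lambda p)+\tilde O(r).$$
Both means converge by dominated convergence.

For the fluctuations, let $N$ be the largest number of original or resampled points in a ball of radius $(R+1)r$. All its moments are $\tilde O(1)$. Resampling a point changes $\operatorname{cut}(S)$ by $\tilde O(r^{d-1}N^2)$, and only if its old or new position is within $(R+1)r$ of $\partial S$. The number of such indices has $L^q$ norm $\tilde O(nr)$. So (F3) bounds the $L^q$ deviation of the cut by $\tilde O(r^{(d-1)/2})$ for every $q$. For volumes the same argument gives $\tilde O(r^{d/2})$. Take $q$ large and apply Borel–Cantelli. ∎

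### B.2. Sufficiency in Theorem 4.2

Call a function on $I$ *realizable* if, for every $\varepsilon>0$, it is uniformly within $\varepsilon$ of both profiles of some component rule with bounded range and weights. Realizable functions form a convex cone that is closed under uniform limits.

We claim that $z^ke^{-vz}$ is realizable for $k\ge2$ and $\omega<v\le v_k$. Choose $s\in(0,1]$ with $v=\omega+(k-1)\kappa(s)$. Let $Y\subset Y_k$ consist of the configurations that can be ordered so that consecutive points have distance in $(s-\varepsilon,s)$, and points two steps apart have distance more than $2s-2\varepsilon$. This set is open and non-empty. As $\varepsilon\to0$ its elements approach straight chains, so $v(y)\to v$ uniformly on $Y$.

Give constant vertex and edge weights to components with shape in $Y$, and zero to all others. By the Mecke formula, the profiles are multiples of
$$\int_Yz^ke^{-v(y)z}\,dy\qquad\text{and}\qquad\int_Y\ell(y)z^ke^{-v(y)z}\,dy,$$
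where $\ell(y)>0$ is the total edge length. Normalizing the two constants proves the claim.

Now let $(a_k)$ satisfy the criterion. The series $\sum a_k\beta_k$ converges at the point of $I$ where $u$ is largest, so by (2) it converges uniformly on $I$. It is therefore realizable. The remainder $D:=\Psi-\sum a_k\beta_k$ is continuous, non-negative and zero below $1/\kappa$. Extend it to a non-negative function that vanishes on $(0,1/\kappa)$ and is continuous with compact support on $[1/\kappa,\infty)$. Set
$$D_k(z):=\int_0^\infty D(k/v)\frac{v^{k-1}}{(k-1)!}\,z^ke^{-vz}\,dv+\frac{D(1/\kappa)}2\,\frac{\beta_k(z)}{\beta_k(1/\kappa)}.$$
For large $k$, the integrand vanishes unless $\omega<v\le k\kappa$. Since $k\kappa\le v_k$, the function $D_k$ is realizable.

The integral equals $\mathbb ED(k/\Gamma)$, where $\Gamma$ is a Gamma variable with shape $k$ and rate $z$. It tends to $D(z)$ for $z\ne1/\kappa$, and to $D(z)/2$ at $z=1/\kappa$ by the central limit theorem. Since $u$ has its unique maximum at $1/\kappa$, the ratio in the last term tends boundedly to the indicator of that point. Thus $D_k\to D$ boundedly and pointwise on $I$.

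We obtain a sequence of component rules, each of bounded range and weights, whose profiles tend boundedly to $\Psi$. Run through it so slowly that range and weights are $O(\log n)$, and apply Lemma B.1. ∎

### B.3. Integer powers

Let $\alpha\ge2$ be an integer, and let $(x)_j$ denote the falling factorial. Take
$$f_i=(d_i)_{\alpha-1},\qquad\overline w_{ij}=(d_i-1)_{\alpha-2}+(d_j-1)_{\alpha-2},$$
both capped at $\log n$. The $j$th factorial moment of a Poisson$(\omega z)$ variable is $(\omega z)^j$. So both profiles increase to positive multiples of $z^\alpha$. Rescaling and Lemma B.1 give the first claim of Corollary 4.3. ∎

### B.4. Proof of Theorem 5.1(i)

Let $\mathcal I$ be the event $|\mathcal C_0|=\infty$. For $z\in I$ and $j\geq1$ define
$$\pi_z(j):=\frac{j\,\mathbb P_z(d_0=j,\mathcal I)}{\mathbb E_z[d_0;\mathcal I]},\qquad\sigma(z):=z\,\mathbb E_z\Big[\sum_{y\sim0}(y\cdot e_1)_+\,;\mathcal I\Big]>0.$$

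*The law $\pi_z$ identifies $z$.* Under the monotone coupling of $z<z'$, the neighbors of $0$ or the indicator of $\mathcal I$ differ with probability at most $\omega(z'-z)+\theta(z')-\theta(z)$. By (F2) and Cauchy–Schwarz, $\sigma(z)$ and each $\pi_z(j)$ are continuous in $z$. Moreover, $\mathbb P_z(\mathcal I\mid d_0=j)$ is non-decreasing in $j$ and not identically zero. Hence $(j!\,\pi_z(j))^{1/j}\to\omega z$.

So $z\mapsto\pi_z$ is a homeomorphism from $I$ onto a compact subset of $[0,1]^{\mathbb N}$. Tietze's theorem gives bounded continuous functions $F,F'\ge0$ on $[0,1]^{\mathbb N}$ with
$$F(\pi_z)=\frac{\Psi(z)}{z\theta(z)},\qquad F'(\pi_z)=\frac{\Psi(z)}{\sigma(z)}.$$

*A random walk estimates $\pi_z$.* Start a simple random walk at $i$ and stop it after a number of steps uniform in $\{0,\dots,t-1\}$. Let $\hat\pi_i$ be the law of the degree of its last vertex. We claim that $\hat\pi_0\to\pi_z$ in probability on $\mathcal I$ as $t\to\infty$.

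Let $\mathbb Q$ be the law of $\eta_z\cup\{0\}$ biased by $d_0\mathbf 1_{\mathcal I}$. By the Mecke formula, moving the origin to a uniform neighbor is reversible for $\mathbb Q$. A function in $L^2(\mathbb Q)$ fixed by the transition operator has zero Dirichlet form, so it takes a single value along the infinite component. By uniqueness of that component, this value is a translation invariant function of $\eta_z$, and hence constant. The mean ergodic theorem, applied to each $\mathbf 1\{d_0=j\}$, proves the claim.

*The rule.* Take $t=\lceil\log n\rceil$. In components with at least $t$ vertices, set
$$f_i=F(\hat\pi_i),\qquad\overline w_{ij}=\tfrac12\big(F'(\hat\pi_i)+F'(\hat\pi_j)\big).$$
Set all other weights to zero. This rule has range $t+1$, and its volume profile tends to $z\theta(z)F(\pi_z)=\Psi(z)$. The two halves of $\overline w_{0h}$ have the same mean, by the reflection that exchanges $0$ and $h$. The Mecke formula therefore gives
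$$\Phi^{\rm cut}(z)=z\,\mathbb E_z\Big[F'(\hat\pi_0)\sum_{y\sim0}(y\cdot e_1)_+\,;|\mathcal C_0|\ge t\Big]\to F'(\pi_z)\sigma(z)=\Psi(z).$$
Both profiles are uniformly bounded, so Lemma B.1 applies. ∎

## C. Lower Bounds

We treat volumes and cuts together. Let $Q$ be a cube in the interior of $\mathcal X$, and let
$$(T,\Sigma,m)=(\operatorname{vol},Q,1)\qquad\text{or}\qquad(T,\Sigma,m)=(\operatorname{cut},\partial Q,2).$$
In the first case, $\Sigma^-$ and $\Sigma^+$ denote $Q$ shrunk and enlarged by the margin $2r\log^2n$. In the second, each facet is shrunk or enlarged by this margin within its hyperplane. Fix a constant $\Lambda$ larger than $\int_{\mathcal X}\overline p$ and than all the integrals $\int_\Sigma\overline p$.

A **mixture of order $m$** is a finite sum $\Phi(z)=\sum_{k\ge m}\int z^ke^{-vz}\mu_k(dv)$, where $\mu_k$ is a finite measure on $[0,v_k]$. Its **chain coefficients** are
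$$a_l:=\sum_{k\le l}\int c_{l-k}(v_k-v)\,\mu_k(dv)\ \ge 0.$$
By Lemma 4.1, $\Phi\ge\sum_l a_l\beta_l$, with equality on $(0,1/\kappa]$. We say that mixtures $\Phi_n$ **fit** $Q$ if
$$\limsup_n\int_{\Sigma^-}\Phi_n(\lambda p)\ \le\ \int_\Sigma\overline p\ \le\ \liminf_n\int_{\Sigma^+}\Phi_n(\lambda p).$$

### C.1. Limits of mixtures

**Lemma C.1 (Rigidity).** *Let $z^*\in(z_-,z_+]$, and let $U$ be the set of interior points with $\lambda p<z^*$. Suppose that mixtures $\Phi_n$ of order $m$ fit all sufficiently small cubes in $U$.*

*(a) If a subsequence converges locally uniformly on $(0,z^*)$, its limit equals $\Psi$ on $(z_-,z^*)$.*

*(b) If $z^*\le1/\kappa$, the chain coefficients converge along a subsequence, and their limits satisfy $\sum_{k\ge m}a_k\beta_k=\Psi$ on $[z_-,z^*]$.*

*Proof.* (a) The limit $\Phi$ satisfies $\int_\Sigma\Phi(\lambda p)=\int_\Sigma\Psi(\lambda p)$. Shrink $Q$ to a point. By connectedness, $\lambda p$ takes every value of $(z_-,z^*)$ on $U$.

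(b) Let $\varphi_n$ be the power series whose coefficients are the chain coefficients of $\Phi_n$. By (2), $\Phi_n(z)=e^{-(\omega-\kappa)z}\varphi_n(u(z))$ for $0<z\le z^*$. Both $u$ and $\varphi_n$ are increasing in this range. Given $z_1<z^*$, choose a small cube in $U$ on which $\lambda p>z_1$. Since the $\Phi_n$ fit this cube, the sequence $\varphi_n(u(z_1))$ is bounded.

The coefficients are non-negative, so the $\varphi_n$ are locally uniformly bounded on the open disc of radius $u(z^*)$. Montel's theorem and (a) give the claim on $(z_-,z^*)$. It extends to $z_-$ by continuity and to $z^*$ by monotone convergence. ∎

We also use the following consequence of the identity theorem.

**(P)** *If $\Phi$ is holomorphic near $[0,z^*)$, vanishes at $0$ to order at least $m$, and equals $z^\alpha$ on $(z_-,z^*)$, then $\alpha$ is an integer and $\alpha\ge m$.*

Indeed, $\Phi(z)=z^\alpha$ then holds on all of $(0,z^*)$, so $\alpha$ is the order of the zero. By (2), the series in Lemma C.1(b) is holomorphic near $[0,z^*)$ and vanishes to order at least $m$.

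### C.2. From component rules to mixtures

The weights are unbounded and convergence holds only in probability, so we need to justify passing to expectations.

We start with a tail bound. Suppose that $\lambda p<z_c$ on $Q$. Uniformly for $x$ near $Q$ and $k\le\log^2n+1$,
$$\mathbb P(\text{a vertex at }x\text{ lies in a component with at least }k\text{ vertices})\le Ce^{-ck}.\tag{3}$$
This holds whenever the other vertices are at most $n$ independent points from a common density bounded by $(1+o(1))p$. The event is increasing and depends only on $B(x,kr)$. A Poisson number of points with mean $(1+\varepsilon)n$ is at least $n$ with probability at least $1/2$. For small $\varepsilon$, the resulting process is dominated on $B(x,kr)$ by a subcritical homogeneous one. So (F1) gives (3).

Fix a component rule, and write $T_{\mathcal C}$ for the contribution of a component $\mathcal C$ to $T$. For volumes and cuts respectively, define
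$$\gamma(y):=r^{-d}\min\{\operatorname{vol}_{ry}(\mathbb R^d),\Lambda\},\qquad\gamma(y):=r^{1-d}\int_{\mathbb R}\min\{\operatorname{cut}_{r(y+se_1)}(\{x\cdot e_1\le0\}),\Lambda\}\,ds.$$
Set
$$\Phi_n^L(z):=\sum_{k=m}^L\frac1{k!}\int_{Y_k}\gamma(y)z^ke^{-v(y)z}\,dy,\qquad\Phi_n:=\Phi_n^{\lfloor\log^2n\rfloor}.$$
These are mixtures of order $m$ that do not depend on $Q$.

**Lemma C.2 (Passing to Means).** *Suppose that $T(Q)\to\int_\Sigma\overline p$ in probability.*

*(a) For fixed $L$, $\limsup_n\int_{\Sigma^-}\Phi_n^L(\lambda p)\le\int_\Sigma\overline p$.*

*(b) If $\lambda p<z_c$ on $Q$, then the $\Phi_n$ fit $Q$.*

*Proof.* In case (b) let $L=\lfloor\log^2n\rfloor$. Put $g(\mathcal C):=\min\{T_{\mathcal C}(Q),\Lambda\}$ and $Z:=\sum_{|\mathcal C|\le L}g(\mathcal C)$.

*First moment.* Let $\rho$ denote the $p$-mass of the $r$-neighborhood of the configuration $x+ry$. Then
$$\mathbb EZ=\sum_{k\le L}\int\!\!\int_{Y_k}g(x+ry)\Big[\binom nkr^{d(k-1)}(1-\rho)^{n-k}\prod_ip(x+ry_i)\Big]\,dy\,dx.$$
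Since $p$ is Lipschitz, the bracket equals $(1+\tilde O(r))\,r^{-d}z^ke^{-v(y)z}/k!$ uniformly, where $z=\lambda p(x')$ for any $x'$ within $Lr$ of $x$. We deduce
$$(1-o(1))\int_{\Sigma^-}\Phi_n^L(\lambda p)\ \le\ \mathbb EZ\ \le\ (1+o(1))\int_{\Sigma^+}\Phi_n^L(\lambda p).\tag{4}$$

For volumes, this holds because the component lies inside $Q$ when $x\in\Sigma^-$ and misses $Q$ when $x\notin\Sigma^+$.

For cuts, write $x=x'+rs\nu$ with $x'$ in the hyperplane of a facet with normal $\nu$, and use invariance under rigid motions. If $x'\in\Sigma^-$ and $|s|\le L$, then $Q$ cuts the component exactly as the half-space of that facet does. This gives the lower bound. For the upper bound, every edge that leaves $Q$ leaves one of these half-spaces. So $g$ is at most the sum of the truncated half-space cuts, and $g\neq0$ forces $x'\in\Sigma^+$.

*Second moment.* We show that
$$\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2+C\,\mathbb EZ.\tag{5}$$
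The diagonal terms contribute at most $\Lambda\,\mathbb EZ$. For two configurations with disjoint $r$-neighborhoods,
$$\binom nk\binom{n-k}{k'}(1-\rho-\rho')^{n-k-k'}\le(1+O(L^2/n))\binom nk(1-\rho)^{n-k}\binom n{k'}(1-\rho')^{n-k'}.$$
Such pairs contribute at most $(1+o(1))(\mathbb EZ)^2$.

Charge each remaining pair to its smaller component. These pairs contribute at most $2\Lambda\,\mathbb E\sum_{|\mathcal C|\le L}g(\mathcal C)N(\mathcal C)$, where $N(\mathcal C)$ counts the other components within $2r$ of $\mathcal C$ that have at least $|\mathcal C|$ vertices. Condition on $k$ given points forming a component at given positions. The other points are then independent with density at most $(1+o(1))p$. So the conditional mean of $N$ is at most $Ck\le CL$ in case (a). In case (b) it is at most $Cke^{-ck}$, by (3). This proves (5).

*Conclusion.* Since $Z\le T(Q)$, the variables $Z$ are tight. By (5) and the Paley–Zygmund inequality, $\mathbb EZ$ is bounded. Then (5) shows that $Z$ is bounded in $L^2$, and hence uniformly integrable. Therefore $\limsup\mathbb EZ\le\int_\Sigma\overline p$, and (4) gives (a).

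In case (b), with probability tending to one, $T(Q)\le\Lambda$ and no component with more than $L$ vertices meets $Q$, by (3). On this event $Z=T(Q)$. So $\mathbb EZ\to\int_\Sigma\overline p$, and (4) gives (b). ∎

### C.3. Necessity in Theorem 4.2, and Corollary 4.3

If $z_-\ge1/\kappa$, the criterion holds with all $a_k=0$. Otherwise set $z^*=\min\{z_+,1/\kappa\}$, which is less than $z_c$, and take $T=\operatorname{cut}$. Lemmas C.2(b) and C.1(b) give subsequential limits $a_k$ of the chain coefficients of $\Phi_n$, with $\sum_{k\ge2}a_k\beta_k=\Psi$ on $[z_-,z^*]$.

For fixed $L$ and large $n$, the chain coefficients of $\Phi_n^L$ and $\Phi_n$ agree up to index $L$. So Lemmas 4.1(ii) and C.2(a) give
$$\int_{\partial Q}\sum_{k\le L}a_k\beta_k(\lambda p)\le\int_{\partial Q}\Psi(\lambda p)$$
for every interior cube. Shrink $Q$ to a point, extend to the endpoints of $I$ by continuity, and let $L\to\infty$. This proves the inequality on $I$ and completes Theorem 4.2.

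For the corollary, if $z_-\ge1/\kappa$ then every target satisfies the criterion. If $z_-<1/\kappa$ and $z^\alpha$ is attained, then (P) forces $\alpha\in\{2,3,\dots\}$. The same argument with $T=\operatorname{vol}$ shows that volumes alone force $\alpha\in\{1,2,\dots\}$. ∎

### C.4. Proof of Theorem 5.1(ii)

Let $z^*=\min\{z_+,z_c\}$, and define $U$ as in Lemma C.1. Assume that $T(Q)\to\int_\Sigma\overline p$ in probability for all cubes $Q\subset U$, with $\Psi=z^\alpha$. We show that $\alpha$ is an integer with $\alpha\ge m$.

*Tame component rules.* Here $\gamma\le Mk^{M+2}$ on $Y_k$. Fix $z\in(0,z^*)$. By (1) and (F1), the $k$th term of $\Phi_n(z)$ is at most $Ce^{-ck}$, uniformly in $n$. Since $v\le\omega k$, every complex $\zeta$ satisfies
$$\frac{|\zeta^ke^{-v\zeta}|}{z^ke^{-vz}}\le\begin{cases}e^{k\delta(1/z+\omega)}&\text{if }|\zeta-z|\le\delta,\\ \big(\delta e^{\omega(z+\delta)}/z\big)^k&\text{if }|\zeta|\le\delta.\end{cases}$$
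Taking $\delta$ small shows that the $\Phi_n$ are locally uniformly bounded on a complex neighborhood of $[0,z^*)$. By Montel's theorem, a subsequence converges to a holomorphic function that vanishes at $0$ to order at least $m$. By Lemmas C.2(b) and C.1(a), this function equals $z^\alpha$ on $(z_-,z^*)$. Now apply (P).

*Tame graph rules.* We reduce to the previous case. The *type* of a vertex or edge is the isomorphism class of its component with that vertex or edge marked. Use vertices if $T=\operatorname{vol}$ and edges if $T=\operatorname{cut}$. Let $N_\tau$ be the value of $T(Q)$ when objects of type $\tau$ have weight $1$ and all others have weight $0$. Let $W_\tau(G)$ be the conditional mean, given $G$, of the average weight that the rule gives to objects of type $\tau$. Set it to zero if there are none.

Given $G$, the positions are independent of the output, and their law is invariant under automorphisms of $G$. These automorphisms act transitively on each type. Hence
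$$\mathbb ET(Q)=\sum_\tau\mathbb E[W_\tau(G)N_\tau].$$
The weights $\mathbb EW_\tau(G)$ do not depend on $Q$. They define a tame component rule, with value $T'(Q)=\sum_\tau\mathbb E[W_\tau(G)]\,N_\tau$.

By Lemma B.1, each $N_\tau$ converges in $L^1$ to a constant. There are finitely many types with at most $L$ vertices. By (3) and tameness, the remaining types contribute at most $C\sum_{k>L}k^{M+1}e^{-ck}+o(1)$ to the mean of $T(Q)$ or $T'(Q)$. The $o(1)$ accounts for components with more than $\log^2n$ vertices, whose weights are polynomial in $n$.

It follows that $T(Q)$ is uniformly integrable, that $\mathbb ET'(Q)-\mathbb ET(Q)\to0$, and that $T'(Q)-\mathbb ET'(Q)\to0$ in $L^1$. So $T'(Q)\to\int_\Sigma\overline p$ in probability, and the first case applies. ∎

### C.5. Proof of Theorem 4.4

The idea is that a component could be moved to many vacant places without changing the input of the rule.

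Suppose that the volumes converge to those of $\Psi=z^\alpha$. Replace the output by zero whenever $\operatorname{vol}(\mathcal X)>\Lambda$. The volumes are now bounded, so their means converge as well. Let $z^*=\min\{z_+,1/(5\omega)\}$, which is less than $1/\kappa$, and define $U$ as before. Let $L=\lceil2\log n\rceil$, and fix a cube $Q\subset U$.

By counting trees, a vertex near $Q$ lies in a component with at least $L$ vertices with probability at most
$$\frac{L^{L-2}}{(L-1)!}\,5^{-(L-1)}\le5(e/5)^L=o(1/n).$$
Let $V_n(Q)$ be the expected total volume of the components that have at most $L$ vertices and whose lowest-numbered vertex lies in $Q$. Comparison with slightly smaller and larger cubes gives $V_n(Q)\to\int_Q\overline p$.

Fix an index set $J$ of size $k\le L$. Write its points as $x+ry$, and let $\xi$ denote the other sample points. If $J$ is a component, the input of the rule is determined by $(y,\xi)$ and does not depend on $x$. Let $g_J(y,\xi)\in[0,\Lambda]$ be the mean volume given to $J$ on this input. Then
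$$V_n(Q)=\sum_{1\le|J|\le L}r^{d(k-1)}\int_{Y_k}\mathbb E[g_J(y,\xi)H(y,\xi)]\,dy,$$
where
$$H(y,\xi):=\int_Q\prod_ip(x+ry_i)\,\mathbf 1\{\operatorname{dist}(\xi,x+ry)>r\}\,dx.$$

Let $\Pi$ be the maximum of the product over $x\in Q$. If $Q$ is small enough, the product varies by a factor of at most $n^{0.01}$. The indicator has mean at least $ce^{-L/5}$. Thus $\mathbb EH\ge c\,\Pi n^{-0.41}$. Moving one point of $\xi$ changes $H$ by $O(\Pi L/n)$, so McDiarmid's inequality gives
$$\mathbb P\big(|H-\mathbb EH|>n^{-0.01}\,\mathbb EH\big)\le2\exp(-cn^{0.16}/L^2).$$
Consequently, uniformly in $J$ and $y$,
$$\mathbb E[g_JH]=(1+O(n^{-0.01}))\,\mathbb Eg_J\,\mathbb EH+O(\Pi e^{-n^{0.1}}).$$
Since $|Y_k|\le k^{k-2}\omega^{k-1}$ and $\Pi\le C^k$, the additive errors sum to at most $nC^Le^{-n^{0.1}}=o(1)$. Moreover, $\mathbb EH=(1+o(1))\int_Qp^ke^{-v(y)\lambda p}$, uniformly. Hence $V_n(Q)=(1+o(1))\int_Q\Phi_n(\lambda p)+o(1)$, where now
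$$\Phi_n(z):=\sum_{1\le|J|\le L}r^{d(k-1)}\lambda^{-k}\int_{Y_k}\mathbb Eg_J(y,\xi)\,z^ke^{-v(y)z}\,dy.$$
These are mixtures of order $1$ that do not depend on $Q$, and they fit all small cubes in $U$. By Lemma C.1(b) and (P), $\alpha$ is a positive integer. ∎
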